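# The Sample Complexity of Learning Lower Linear Envelope Markov Random Fields with Unknown Cliques and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary Markov random fields with weighted lower linear envelope potentials whose cliques, weights and envelopes are all unknown. The input is the vector of $n$ unary terms. The potentials are the same for every input, and the data distribution is arbitrary. The benchmark is the best Hamming risk of a model whose potentials have total strength at most $\lambda$ at each variable, averaged over a common shift of the unary terms in $[-\delta,\delta]$. Let $\kappa=\lambda/\delta\ge1$. For any fixed accuracy $\epsilon\le1/8$ and all sufficiently large $n$, we show that matching this benchmark takes between $2^{\Omega(\kappa)}\log n$ and $2^{O(\kappa\log\kappa)}\log n$ examples as $\kappa$ grows. The upper bound is independent of the number and size of the cliques. It is attained in polynomial time for fixed $\kappa$ and $\epsilon$, by a predictor that need not be an MRF. In contrast, max-margin learning over the same class needs only $\mathrm{poly}(\kappa/\epsilon)\log n$ examples, and comes within a factor $O(\kappa)$ of the benchmark plus $\epsilon$. No learner with such a sample size can improve this factor by more than $O(\log\kappa)$, even with unlimited computation.

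**Index Terms**—higher-order MRFs, lower linear envelope potentials, agnostic learning, max-margin learning

## 1 Introduction

Lower linear envelope potentials let a Markov random field (MRF) reward agreement among many variables. Gould [13] showed that binary models with weighted potentials of this kind can be minimized by one graph cut, and used this to learn the envelope by max-margin training. In that method the cliques, per-variable weights and breakpoints are supplied by the user. As noted there, freeing even the breakpoints makes the training problem non-convex.

Two questions remain. Can the whole model be learned, with no prior knowledge of its structure? And can a learner match the best model in pixelwise accuracy, for which the max-margin objective is only a surrogate?

We answer both for models of bounded *width* $\lambda$, a bound on the total strength of the potentials at each variable. We score a model by the Hamming risk of its energy-minimizing assignment, averaged over a common shift of the unary terms in $[-\delta,\delta]$. Write $\mathrm{OPT}$ for the best score and $\kappa=\lambda/\delta\ge1$. The potentials do not vary between examples, but nothing is assumed about how the data are generated. We prove three results.

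1. Expected risk $\mathrm{OPT}+\epsilon$ is achievable from $2^{O(\rho\log\rho)}\log n$ examples, where $\rho=\kappa/\epsilon^2$. The time is polynomial for fixed $\rho$ (Theorem 4.1). The output is a labeling rule and need not be an MRF.
2. The max-margin objective can be minimized to within $\epsilon$ of its best value over all cliques, weights and breakpoints of width $\lambda$. This takes $O(\kappa^4\epsilon^{-4}\log n)$ examples and time $n^{O(\kappa^2/\epsilon^2)}$, and gives an MRF with expected risk at most $28\kappa\,\mathrm{OPT}+\epsilon$ (Theorem 4.3).
3. For large $\kappa$, and $n$ sufficiently large in terms of $\kappa$, risk $\mathrm{OPT}+1/8$ requires $2^{\Omega(\kappa)}\log n$ examples. A learner limited to $\mathrm{poly}(\kappa)\log n$ examples must lose a factor $\Omega(\kappa/\log\kappa)$ (Corollary 5.3).

Thus noise-free learning is exponentially easier than learning with arbitrary label noise. Among sample-efficient methods, max-margin learning has nearly the best possible approximation factor.

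The first result rests on a locality theorem. At bounded width, the shift-averaged output of the graph cut at a typical variable can be approximated from a bounded number of unary terms, chosen before the input is seen. The lower bound shows that a graph cut can nevertheless perform a lookup in an exponentially large table and copy the answer to most of its variables.

## 2 Related Work

Kohli and Kumar [15] introduced lower linear envelope potentials. The closest earlier work is that of Gould [13], described above. Fix et al. [10] learn general submodular potentials on small, given cliques. Both learning methods optimize a hinge loss.

Generalization bounds for structured prediction, such as those of Taskar et al. [22], London et al. [16] and Cortes et al. [8], bound the task loss by a margin loss for a given family of scoring functions. McAllester et al. [17] differentiate the task loss directly, and Ghoshal and Honorio [11] learn perturbed predictors with given features. We know of no earlier guarantee of near-optimal Hamming risk over MRFs of unknown structure and unbounded order.

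Structure learning usually assumes samples from the Gibbs distribution of the model. Klivans and Meka [14] learn MRFs of order $t$ in time $n^{O(t)}$, and Bresler et al. [3] treat ferromagnetic latent-variable models of bounded degree. We allow arbitrary data, and ask only for good predictions.

For large-margin halfspaces there is a known trade-off between running time and approximation factor [2]. There, polynomially many examples suffice if computation is unlimited. The barrier we find is statistical.

Our proofs borrow several ideas. The link between parametric cuts and strongly convex minimization is classical [1, 6]. We sparsify convex combinations by sampling, as in the analysis of boosting [20], and use randomized smoothing [9]. Unrolling a local iteration into a small decision rule follows Parnas and Ron [18]. The lower bound uses catalytic computation [4, 19], specifically the interpolation method of Cook and Mertz [7] in the form given by Goldreich [12].

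## 3 Lower Linear Envelope MRFs

We first define the model class and the benchmark. We then reduce the order of the potentials and prove the locality theorem. Throughout, $n\ge2$, $0<\epsilon\le1/2$, and running times count arithmetic operations.

### 3.1 Models and Benchmark

For an input $x\in\mathbb R^n$ and an assignment $y\in\{0,1\}^n$, the energy is

$$E(y;x)=x^Ty+H(y),\qquad H(y)=\sum_c g_c\Big(\sum_i w_i^cy_i\Big),\tag{1}$$

where $g_c(W)=\min_k\{a_k^cW+b_k^c\}$, $w_i^c\ge0$ and $\sum_iw_i^c=1$. We subtract constants so that $g_c(0)=0$. Such energies are submodular and can be minimized by a graph cut in time polynomial in their description [13, Theorem 3.8].

**Definition 3.1 (Width).** *Let $L_c=\max_k|a_k^c|$. The* width *of $H$ is $\max_i\sum_cL_cw_i^c$. We write $\mathcal H(\lambda)$ for the class of all $H$ of width at most $\lambda$.*

The number of cliques, their sizes, their overlaps and the number of linear pieces are unrestricted. Pairwise terms are included: $\gamma|y_i-y_j|$ is a two-piece envelope that contributes $\gamma$ to the width at each endpoint. For $H\in\mathcal H(\lambda)$, flipping one variable changes $H$ by at most $\lambda$, and $\sum_cL_c\le\lambda n$.

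Write $|y|$ for the $\ell_1$ norm, and let $y^t$ minimize $E(y;x)+t|y|$. If $t<t'$, then comparing $y^t$ with $y^t\vee y^{t'}$ and $y^{t'}$ with $y^t\wedge y^{t'}$ gives, by submodularity,

$$(t-t')\,|y^{t'}\setminus y^t|\ge0.$$

Hence $y^{t'}\le y^t$ for any choice of minimizers. In particular, $y^t$ is unique for all but finitely many $t$.

**Definition 3.2 (Benchmark).** *Fix $0<\delta\le\lambda$ and a distribution on pairs $(x,y)$. The* risk *of a predictor $\hat y$ is $\frac1n\mathbb E|\hat y(x)-y|$. Define*

$$u_H(x)=\frac1{2\delta}\int_{-\delta}^{\delta}y^t\,dt,\qquad R(H)=\frac1n\mathbb E|u_H(x)-y|,\qquad \mathrm{OPT}=\inf_{H\in\mathcal H(\lambda)}R(H).$$

Since $y$ is binary, $R(H)$ is the average risk of $y^t$. It is at most the risk of $y^0$ plus the expected fraction of variables whose labels change under some shift in $[-\delta,\delta]$. Section 5 shows that a logarithmic sample bound is impossible without the shift.

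Let $\hat H(v)=\int_0^1H([\![v>\theta]\!])\,d\theta$ be the Lovász extension of $H$ to $[0,1]^n$. It is convex because $H$ is submodular [1]. We use the following standard fact.

**Proposition 3.3.** *Let $F(v)=\hat H(v)+\sum_i\big(x_iv_i+\delta(v_i^2-v_i)\big)$ and $u=u_H(x)$. Then, for all $v\in[0,1]^n$,*

$$F(v)-F(u)\ge\delta\|v-u\|_2^2 .$$

*Proof:* The value $F(v)$ is the integral over $\theta\in[0,1]$ of $E(y;x)+\delta(2\theta-1)|y|$ at $y=[\![v>\theta]\!]$. Since the $y^t$ are nested, the level sets of $u$ minimize this integrand for almost every $\theta$. So $u$ minimizes $F$, which is $2\delta$-strongly convex. □

### 3.2 Reduction to Low Order

For a tuple $J=(j_1,\dots,j_d)\in\{1,\dots,n\}^d$ and $k\in\{0,\dots,d\}$, define the *tent potential*

$$A_{J,k}(y)=\min\{N,\,2k-N\},\qquad N=\sum_{a=1}^dy_{j_a}.$$

This is a weighted lower linear envelope with two pieces.

**Proposition 3.4.** *Let $H\in\mathcal H(\lambda)$ and $d\ge1$. For each potential $c$ there is a distribution on $k$ with the following property. Let $\mathbb E_c$ denote expectation over this $k$ and independent indices $j_1,\dots,j_d$ drawn from $w^c$. Then*

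$$H_d=\sum_c\frac{L_c}{d}\,\mathbb E_cA_{J,k}\quad\text{satisfies}\quad \max_y|H_d(y)-H(y)|\le\frac{\lambda n}{2\sqrt d}.\tag{2}$$

*Proof:* Discard potentials with $L_c=0$. The increments $\gamma_r=g_c(r/d)-g_c((r-1)/d)$ are non-increasing in $r$ and lie in $[-L_c/d,L_c/d]$. We may therefore define the law of $k$ by

$$\Pr(k\ge r)=\tfrac12(1+d\gamma_r/L_c),\qquad r=1,\dots,d.$$

The $r$-th increment of $\min\{N,2k-N\}$ is $+1$ if $r\le k$ and $-1$ otherwise. Hence $g_c(N/d)=\frac{L_c}{d}\mathbb E_k\min\{N,2k-N\}$.

For fixed $y$, the variable $N/d$ has mean $\sum_iw_i^cy_i$ and variance at most $1/(4d)$. Since $g_c$ is $L_c$-Lipschitz, the error for potential $c$ is at most $L_c/(2\sqrt d)$. Summing over $c$ gives (2). □

### 3.3 Locality of Inference

Set $\kappa=\lambda/\delta$ and $\rho=\kappa/\epsilon^2\ge4$. In this subsection we use

$$d=\lceil(16\rho)^2\rceil,\quad \mu=\frac1{32\rho},\quad \beta=\frac{2\lambda}{\mu},\quad T=\lceil32\rho\rceil,\quad s=\lceil(50\rho)^2\rceil.\tag{3}$$

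**Theorem 3.5.** *There is an explicitly enumerable family $\mathcal P$ of functions $\mathbb R^n\to[0,1]$, depending only on $n,\lambda,\delta,\epsilon$, with the following properties for some $C=2^{O(\rho\log\rho)}$.*

*(i) The family has at most $n^C$ members. Each reads at most $C$ fixed coordinates of $x$ and takes $O(C)$ operations to evaluate.*

*(ii) For every $H\in\mathcal H(\lambda)$ there is a random tuple $(P_1,\dots,P_n)$ of members of $\mathcal P$ such that, for every $x$,*

$$\mathbb E\sum_i|P_i(x)-u_H(x)_i|\le\epsilon n/2 .$$

We will minimize a smoothed version of $F$ by a short iteration with sampled gradients. We first prepare the smoothing and the sampling.

For $v\in\mathbb R^d$, let $\hat A_k(v)$ be the sum of the $k$ largest entries minus the sum of the others. This function is convex, and the Lovász extension of $A_{J,k}$ is $v\mapsto\hat A_k(v_J)$. With $\xi$ uniform on $[-1,1]^d$, define the convex function

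$$\Phi(v)=\sum_c\frac{L_c}d\,\mathbb E_c\mathbb E_\xi\,\hat A_k(v_J+\mu\xi),\qquad v\in\mathbb R^n .$$

The perturbation changes $\hat A_k$ by at most $\mu d$. Together with (2), this gives

$$|\Phi-\hat H|\le\lambda n\Big(\frac1{2\sqrt d}+\mu\Big)\le\frac{\lambda n}{16\rho}\quad\text{on }[0,1]^n.\tag{4}$$

**Definition 3.6 (Probe).** *A* probe *for variable $i$ is a tuple $(k,j_2,\dots,j_d,\xi)$. Its value at $v$ is $\lambda$ if fewer than $k$ of the numbers $v_{j_a}+\mu\xi_a$, $2\le a\le d$, exceed $v_i+\mu\xi_1$. Otherwise its value is $-\lambda$.*

We draw a random probe for $i$ as follows. Select potential $c$ with probability $L_cw_i^c/\lambda$, and draw $k,j_2,\dots,j_d$ as in Proposition 3.4. With the remaining probability, set every $j_a=i$ and choose $k$ uniformly from $\{0,d\}$, which gives a value of mean zero. In both cases $\xi$ is uniform.

**Lemma 3.7.** *The function $\Phi$ is differentiable, $\partial_i\Phi(v)$ is the expected value of a random probe for $i$, and $\nabla\Phi$ is $\beta$-Lipschitz in the Euclidean norm.*

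*Proof:* For each $v$, the entries of $v_J+\mu\xi$ are almost surely distinct. The derivative of $\hat A_k$ in position $a$ is then $+1$ if that entry is among the $k$ largest, and $-1$ otherwise. Bounded convergence lets us differentiate under the expectation. The $d$ positions are exchangeable and $\Pr(j_1=i)=w_i^c$, which gives the formula for $\partial_i\Phi$.

A probe with $k\in\{0,d\}$ has constant value. Otherwise its value is $\lambda$ exactly when

$$v_i+\mu\xi_1\ge\tau(v),\tag{5}$$

where $\tau(v)$ is the $k$-th largest of the other $d-1$ numbers. The function $\tau$ is $1$-Lipschitz in $\ell_\infty$ and does not involve $\xi_1$. Averaging over $\xi_1$ shows that the probability of (5) is $(1/\mu)$-Lipschitz in $\ell_\infty$. Hence

$$\|\nabla\Phi(v)-\nabla\Phi(v')\|_\infty\le\beta\|v-v'\|_\infty.$$

Every mollification of $\Phi$ therefore has a symmetric Hessian with absolute row sums at most $\beta$, and so with spectral norm at most $\beta$. Passing to the limit proves the Euclidean bound. □

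**Observation 3.8.** Round each $\xi_a$ down to the grid $\{-1+2j/s:0\le j<s\}$. The difference between the two sides of (5) changes by at most $2\mu/s$, so the value of the probe changes with probability at most $2/s$. Suppose that the probe is also altered arbitrarily with probability at most $1/s$, a freedom used only in Corollary 4.2. Its bias is then at most $6\lambda/s$. The mean of $s$ independent such probes estimates $\partial_i\Phi(v)$ with mean squared error at most

$$\lambda^2/s+36\lambda^2/s^2\le2\lambda^2/s.$$

We also need the following result of Schmidt, Le Roux and Bach [21, Proposition 2], specialized to exact proximal steps.

**Lemma 3.9.** *Let $\Phi$ be convex with $\beta$-Lipschitz gradient, let $\Psi$ be closed, proper and convex, and let $z^\star$ minimize $\tilde F=\Phi+\Psi$. Put $v^0=z^0$ and, for arbitrary vectors $e_r$,*

$$z^r=\operatorname*{argmin}_z\Big\{\Psi(z)+\frac\beta2\Big\|z-v^{r-1}+\frac{\nabla\Phi(v^{r-1})+e_r}{\beta}\Big\|_2^2\Big\},\qquad v^r=z^r+\frac{r-1}{r+2}(z^r-z^{r-1}).$$

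*Then*

$$\tilde F(z^T)-\tilde F(z^\star)\le\frac{2\beta}{(T+1)^2}\Big(\|z^0-z^\star\|_2+\frac2\beta\sum_{r=1}^Tr\|e_r\|_2\Big)^2.$$

*Proof of Theorem 3.5:* Let $\Psi(z)=\sum_i(x_iz_i+\delta(z_i^2-z_i))$ on $[0,1]^n$, and $+\infty$ elsewhere. For each variable $i$ and each $r\le T$, draw $s$ independent rounded probes. These draws do not depend on $x$.

Start from $z^0=\frac12\mathbf 1$, and let $G_i^r$ be the mean value at $v^{r-1}$ of the probes for $(i,r)$. With $e_r=G^r-\nabla\Phi(v^{r-1})$, the update in Lemma 3.9 is

$$z_i^r=\operatorname{clip}_{[0,1]}\frac{\beta v_i^{r-1}-G_i^r-x_i+\delta}{\beta+2\delta}.\tag{6}$$

Define $P_i(x)=z_i^T$.

*Accuracy.* The probes of round $r$ are independent of $v^{r-1}$, so $\mathbb E\|e_r\|_2^2\le2\lambda^2n/s$. We have $\beta=64\rho\lambda$ and $T+1\le33\rho$. By Minkowski's inequality, the root mean square of the bracket in Lemma 3.9 is at most

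$$\frac{\sqrt n}2+\frac{T(T+1)}{64\rho}\sqrt{\frac{2n}s}\le\sqrt n .$$

Thus

$$\mathbb E\tilde F(z^T)-\min\tilde F\le\frac{2\beta n}{(T+1)^2}\le\frac{\lambda n}{8\rho}.$$

Proposition 3.3 and two applications of (4) now give

$$\delta\,\mathbb E\|z^T-u_H(x)\|_2^2\le\frac{\lambda n}{4\rho}=\frac{\delta\epsilon^2n}4 .$$

Part (ii) follows from the Cauchy–Schwarz inequality.

*Counting.* We unroll the iteration into trees, which we call *recipes*. A recipe of depth $0$ is an index, called its root. A recipe of depth $r$ consists of one recipe of depth $r-1$, whose root it inherits, together with $s$ probe descriptions. Each description gives a value of $k$, a rounded vector $\xi$, and $d-1$ further recipes of depth $r-1$.

A recipe computes a pair $(z^r,v^r)$ from the pairs computed by its parts, using (6) and the update for $v^r$. This computation makes no reference to $H$. Let $\mathcal P$ consist of the functions $z^T$ computed by all recipes of depth $T$. Every $P_i$ belongs to $\mathcal P$.

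A recipe has at most $sd$ immediate parts. The number $N_r$ of recipes of depth $r$ satisfies $N_0=n$ and

$$N_r\le N_{r-1}^{sd}\big((d+1)s^d\big)^s\le(2sN_{r-1})^{sd}.$$

Hence $\log N_T\le(sd)^T(\log n+2\log 2s)$. Since $(sd)^T=2^{O(\rho\log\rho)}$, part (i) follows. □

## 4 Learning the Model

We give two learners. The first matches the benchmark. The second uses far fewer examples and loses a multiplicative factor. Training examples are independent draws from the data distribution.

### 4.1 Learning under the Hamming Loss

Let $Q=\lceil2/\epsilon\rceil$. Let $\mathcal Q$ be the set of classifiers $[\![P(x)>(j-\frac12)/Q]\!]$ with $P\in\mathcal P$ and $1\le j\le Q$.

> **Algorithm 1** Learning under the Hamming loss.
>
> 1. **input** $m$ examples and parameters $\lambda,\delta,\epsilon$
> 2. **for** each variable $i$, choose $f_i\in\mathcal Q$ with the fewest training errors on label $y_i$
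> 3. **return** the predictor $x\mapsto(f_1(x),\dots,f_n(x))$

**Theorem 4.1.** *For every data distribution, Algorithm 1 with*

$$m=\lceil8\epsilon^{-2}\ln|\mathcal Q|\rceil\le2^{O(\rho\log\rho)}\log n$$

*has expected risk at most $\mathrm{OPT}+\epsilon$. It runs in time $n^{2^{O(\rho\log\rho)}}$.*

*Proof:* Fix $H\in\mathcal H(\lambda)$. Threshold the random functions $P_i$ of Theorem 3.5 using a uniformly random $j$. The fraction of thresholds below a number $p\in[0,1]$ is within $1/(2Q)\le\epsilon/4$ of $p$. The resulting random element of $\mathcal Q^n$ therefore has expected risk at most $R(H)+3\epsilon/4$, and some fixed element does at least as well.

Risk is an average over variables. For each variable, Hoeffding's lemma bounds the expected excess risk of empirical minimization over $\mathcal Q$ by $\sqrt{\ln|\mathcal Q|/(2m)}\le\epsilon/4$. Taking the infimum over $H$ proves the risk bound. Enumerating $\mathcal Q$ gives the running time. □

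When candidate cliques are known and the weights are not too uneven, the sample size does not depend on $n$ at all.

**Corollary 4.2.** *Suppose we are given a family of cliques, with each variable in at most $B$ of them. Restrict the benchmark to models on these cliques with $w_i^c\le B/|c|$. Then expected excess risk $\epsilon$ is achievable from $2^{O(\rho\log\rho)}\log 2B$ examples, in time $O(n)$ for fixed $\rho$ and $B$.*

*Proof:* Let $b=\lceil B\ln(sd)\rceil$. For each variable $i$, round $r$ and clique $c\ni i$, the learner draws a list of $sdb$ uniform members of $c$. It keeps only recipes in which, at every level, the parts of a depth-$r$ recipe rooted at $i$ are rooted at $i$ or in a list for $(i,r)$.

Each part has at most $n'=Bsdb+1$ possible roots. The number of retained recipes with a given root thus satisfies $N_0=1$ and $N_r\le(2sn'N_{r-1})^{sd}$, independently of $n$.

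For the analysis, draw each probe index by rejection sampling from a fresh block of $b$ list entries, accepting $j$ with probability $w_j^c|c|/B$. Use the index $i$ if all entries are rejected. This happens somewhere in a given probe with probability at most $de^{-b/B}\le1/s$. By Observation 3.8, Theorem 3.5(ii) still holds in expectation over the lists. Now apply the proof of Theorem 4.1, using for each variable the retained recipes rooted there. □

### 4.2 Max-margin Learning over All Cliques

For this learner we clip every $x_i$ to $[-2\lambda,2\lambda]$, in training and in prediction. This does not change $u_H$ for $H\in\mathcal H(\lambda)$, since $|x_i|\ge2\lambda$ forces the label $y_i^t$ whenever $|t|<\delta$. Define the margin-rescaled hinge loss

$$\mathcal L(H;x,y)=\frac2{\delta n}\max_{y'}\Big\{\frac\delta2|y'-y|+E(y;x)-E(y';x)\Big\}.\tag{7}$$

It bounds the normalized Hamming loss of every energy-minimizing assignment.

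**Theorem 4.3.** *For every data distribution, from $O(\kappa^4\epsilon^{-4}\log n)$ examples and in time $n^{O(\kappa^2/\epsilon^2)}$, one can compute a sum $\bar H$ of weighted lower linear envelope potentials such that*

$$\mathbb E\,\mathcal L(\bar H;x,y)\le\inf_{H\in\mathcal H(\lambda)}\mathbb E\,\mathcal L(H;x,y)+\epsilon\le28\kappa\,\mathrm{OPT}+\epsilon .$$

*The width of $\bar H$ may exceed $\lambda$.*

*Proof:* Here take $d=\lceil16\kappa^2/\epsilon^2\rceil$. For a probability vector $p$ on the $D=(d+1)n^d$ tent potentials, let

$$H_p=\frac{\lambda n}d\sum_{J,k}p_{J,k}A_{J,k}.$$

Every $H_d$ in (2) has this form. Indeed, $\sum_cL_c\le\lambda n$, and unused probability can be split equally between $A_{J,0}$ and $A_{J,d}=-A_{J,0}$. By (2), replacing $H$ with $H_d$ changes (7) by at most $2\kappa/\sqrt d\le\epsilon/2$.

The loss is convex in $p$. One graph cut finds a maximizer $y'$ in (7). It gives a subgradient with entries

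$$\frac{2\kappa}d\big(A_{J,k}(y)-A_{J,k}(y')\big)\in[-2\kappa,2\kappa].$$

Over $m$ rounds, the exponentiated gradient method on the simplex has average regret at most $2\kappa\sqrt{2\ln D/m}$ [5]. Make one pass over $m=\lceil32\kappa^2\epsilon^{-2}\ln D\rceil$ examples, and let $\bar H$ correspond to the average iterate. Each iterate is independent of the example on which it is evaluated, so convexity gives the first inequality.

For the second, fix $H\in\mathcal H(\lambda)$ and $(x,y)$, and drop $x$ from the notation. By averaging, there are $t_+\in[\delta/2,\delta]$ and $t_-\in[-\delta,-\delta/2]$ such that $a=y^{t_+}$ and $b=y^{t_-}$ satisfy

$$|y-a|+|y-b|\le4|y-u_H|.$$

Note that $a\le b$. Given $y'$, put $z=(y'\vee a)\wedge b$. Submodularity and the optimality of $a$ give

$$E(y')-E(y'\vee a)\ge E(y'\wedge a)-E(a)\ge\tfrac\delta2|a\setminus y'|.$$

Likewise, the optimality of $b$ gives $E(y'\vee a)-E(z)\ge\frac\delta2|y'\setminus b|$. Adding these yields $E(y')\ge E(z)+\frac\delta2|y'-z|$.

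After clipping, flipping one variable changes $E$ by at most $3\lambda$. The expression in braces in (7) is therefore at most $(3\lambda+\frac\delta2)|y-z|$. Since $a\le z\le b$, we have $|y-z|\le4|y-u_H|$. Hence

$$\mathcal L(H;x,y)\le(24\kappa+4)\frac{|y-u_H|}n\le28\kappa\frac{|y-u_H|}n.\qquad\square$$

In particular, when $\mathrm{OPT}=0$, risk $\epsilon$ is achievable from $\mathrm{poly}(\kappa/\epsilon)\log n$ examples.

## 5 Lower Bounds

We now show that Theorems 4.1 and 4.3 cannot be combined into a learner with the advantages of both. The construction uses only pairwise terms.

### 5.1 A Reversible Table Lookup

In a model of bounded width, a few variables cannot robustly control all the others. We therefore use a computation that gives its answer from every starting state, and run it from all starting states at once.

**Definition 5.1 (Switch).** *A* switch *on a finite set $\mathcal S$ consists of two permutations $\pi_0,\pi_1$ of $\mathcal S$ and a control $\chi:\mathcal S\to\{0,1\}$ such that $\sigma\mapsto\pi_{\chi(\sigma)}(\sigma)$ is a permutation.*

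Fix positive integers $p,k,q$. A *table* $M$ holds one bit $M(\alpha)_b$ for each address $\alpha=(\alpha_1,\dots,\alpha_p)\in(\mathbb F_2^k)^p$ and column $b\in\{1,\dots,q\}$. We build a sequence of switches whose permutations depend only on $M$, and whose controls depend only on $(\alpha,b)$.

Let $\mathbb F$ be the field with $2^f$ elements, where $f=\lceil\log_2(p+2)\rceil$. A state consists of:

- vectors $\tau_1,\dots,\tau_p\in\mathbb F^{2^k}$, with coordinates indexed by $\mathbb F_2^k$;
- a vector $z\in\mathbb F^q$;
- an output bit $o$.

Thus

$$\log_2|\mathcal S|=1+f(p2^k+q).\tag{8}$$

Let $e_\alpha=(e_{\alpha_1},\dots,e_{\alpha_p})$ be the tuple of unit vectors given by $\alpha$. To add $e_{\alpha_j}$ to $\tau_j$, translate the coordinate indices of $\tau_j$ by $\alpha_j$, add $e_0$, and translate back. Each translation takes $k$ switches, one controlled by each bit of $\alpha_j$. An unconditional permutation is a switch with $\pi_0=\pi_1$ and $\chi=0$. So adding $e_\alpha$ to $\tau$ takes $p(2k+1)$ switches.

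Define the multilinear map

$$\hat M(\tau)=\sum_{\alpha'}M(\alpha')\prod_{j=1}^p\tau_j[\alpha'_j]\in\mathbb F^q .$$

The polynomial $\omega\mapsto\hat M(\omega\tau+e_\alpha)$ has degree at most $p$ and takes the value $M(\alpha)$ at zero. Fix distinct nonzero $\omega_0,\dots,\omega_p\in\mathbb F$. Lagrange interpolation gives constants $c_j$, depending only on these points, such that

$$\sum_{j=0}^pc_j\hat M(\omega_j\tau+e_\alpha)=M(\alpha)\qquad\text{for every }\tau.\tag{9}$$

This is the Cook–Mertz identity [7, 12].

For $j=0,\dots,p$, perform the following operations:

1. Multiply $\tau$ by $\omega_j$, then add $e_\alpha$.
2. Add $c_j\hat M(\tau)$ to $z$.
3. Add $e_\alpha$ again, then divide $\tau$ by $\omega_j$.

Since $\mathbb F$ has characteristic two, this restores $\tau$. By (9), it adds $M(\alpha)$ to $z$.

Finally, fix an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$. Add $\varphi(z_b)$ to $o$ both before and after the operations above. Each addition is a switch in which $\pi_0$ is the identity, $\pi_1$ flips $o$, and $\chi=\varphi(z_b)$.

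From every starting state, the complete program adds $M(\alpha)_b$ to $o$. Its length is

$$\ell=(p+1)\big(2p(2k+1)+3\big)+2\le20p^2k.\tag{10}$$

### 5.2 Embedding the Lookup in an MRF

**Theorem 5.2.** *Let $0<\eta\le1/4$, and let $p,k,q$ be positive integers with*

$$p^2k\le\eta\kappa/1280,\qquad n\ge3\kappa|\mathcal S|,$$

*where $|\mathcal S|$ is given by (8). For every learner, possibly randomized, that uses at most $2^{pk}q/4$ examples, there is a distribution with $\mathrm{OPT}\le\eta$ on which its expected risk exceeds $1/4$.*

*Proof:* Put $h=\lfloor\kappa/8\rfloor\ge\kappa/16$. By (10), $\ell\le\eta h/4$.

*The model.* Create a *state variable* $(r,\sigma)$ for each $0\le r\le\ell$ and $\sigma\in\mathcal S$. For the $r$-th switch, create *gate variables* $(r,\sigma,0)$ and $(r,\sigma,1)$. Join $(r,\sigma,j)$ to $(r-1,\sigma)$ and to $(r,\pi_j(\sigma))$. To each final state variable $(\ell,\sigma)$, attach a path of $h$ *output variables*.

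Give every edge the potential $\frac\lambda4|y_i-y_j|$. All degrees are at most four, so the resulting model $H_M$ has width at most $\lambda$.

*The input.* Given $(\alpha,b)$, call gate $(r,\sigma,j)$ *open* if $j$ is the control value of switch $r$ at $\sigma$, and *closed* otherwise. By Definition 5.1, a state variable meets exactly one open and one closed gate in each adjacent switch. Set the unary terms as follows.

- A closed gate has $x_i=2\lambda$.
- An initial state variable has $x_i=-2\lambda$ if its bit $o$ is one, and $x_i=2\lambda$ otherwise.
- Any other state variable has $x_i$ equal to $-\lambda/4$ times its number of closed neighbors.
- Open gates and output variables have $x_i=0$.

These terms do not depend on $M$.

*The prediction.* For $|t|<\delta$, closed gates are forced to zero, and each initial state variable is forced to its bit $o$. The edges to closed gates then cancel the unary terms of the remaining state variables.

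What remains is a collection of disjoint paths, one for each run of the program. Each starts at a forced variable and has $2\ell+h\le\kappa/4$ free variables. Any departure from the constant labeling of a path costs at least $\lambda/4$ on its edges. It gains less than $\delta\kappa/4=\lambda/4$ from the shift.

Thus $y^t$ is unique and constant along each path. The output variables attached to $(\ell,\sigma)$ receive the label

$$o(\sigma)\oplus M(\alpha)_b.\tag{11}$$

*The distribution.* For each $\sigma$ there are $h$ output variables and $3\ell+1\le\eta h$ others. The construction therefore has fewer than $n/10$ variables. Take as many disjoint identical copies as fit, and force the leftover variables to zero. At least $0.9n/(1+\eta)\ge0.72n$ variables are outputs.

Draw $(\alpha,b)$ uniformly and use it in every copy. Label the output variables by (11), and label all other variables zero. Then $\mathrm{OPT}\le R(H_M)\le\eta$.

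Now choose $M$ uniformly at random. An example is determined by $(\alpha,b)$ and the single bit $M(\alpha)_b$. There are $2^{pk}q$ table entries, so with probability at least $3/4$ the test entry has not been seen in training. In that case each output label is uniform given everything the learner knows. Its expected risk is at least

$$0.72\cdot\tfrac34\cdot\tfrac12=0.27.$$

The same bound holds for some fixed $M$. □

**Corollary 5.3.** *Let $\kappa$ be sufficiently large, and let $n$ be sufficiently large in terms of $\kappa$.*

*(i) For each fixed $\epsilon\le1/8$, the number of examples needed to achieve expected risk $\mathrm{OPT}+\epsilon$ on every distribution lies between $2^{\Omega(\kappa)}\log n$ and $2^{O(\kappa\log\kappa)}\log n$.*

*(ii) Suppose a learner uses $\kappa^{O(1)}\log n$ examples and has expected risk at most $A\cdot\mathrm{OPT}+1/8$ on every distribution, where $A\ge1$. Then $A=\Omega(\kappa/\log\kappa)$.*

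*Proof:* Take $p=1$, $k=\lfloor\eta\kappa/1280\rfloor$ and $q=\lfloor\frac14\log_2n\rfloor$. Then $f=2$, and the size condition in Theorem 5.2 holds for large $n$. If $k\ge1$, a learner whose expected risk is at most $1/4$ whenever $\mathrm{OPT}\le\eta$ must use more than $2^kq/4$ examples.

For (i), take $\eta=1/8$ and combine this with Theorem 4.1. For (ii), take $\eta=1/(8A)$. We obtain $k=O(\log\kappa)$, and hence $\kappa/A=O(\log\kappa)$. □

Corollary 5.3 takes $n$ doubly exponential in $\kappa$. Super-polynomial dependence on $\kappa$ appears much earlier. With $k=q=1$, $\eta=1/8$ and $\kappa=10240p^2$, Theorem 5.2 requires $2^{\Omega(\sqrt\kappa)}$ examples already at $n=2^{O(\sqrt\kappa\log\kappa)}$.

This last bound is $n^{\Omega(1/\log\log n)}$. In our construction $u_{H_M}$ is also the unique unshifted minimizer. Hence no polylogarithmic sample bound is possible if the benchmark is the best unshifted model of width $\lambda$.

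## 6 Discussion

We have determined, up to a logarithmic factor in the exponent, how many examples are needed to match the shift-averaged Hamming risk of bounded-width lower linear envelope MRFs at fixed accuracy and large $n$. The number and order of the potentials do not enter the bound. The governing quantity is the ratio of interaction strength to shift. A sample polynomial in this ratio gives the max-margin guarantee, and a nearly optimal prediction requires an exponential one.

The results have limits. Algorithm 1 is polynomial only for fixed $\kappa$ and $\epsilon$, and its exponent is far too large for practical use. It returns a labeling rule, and neither learner claims to recover true cliques. Our models are binary and their potentials are fixed across examples, so image-dependent superpixels and contrast-dependent edges are not covered.

Several questions remain. One is to remove the factor $\log\kappa$ from the exponent. Another is whether an MRF with risk $\mathrm{OPT}+\epsilon$ can itself be found in polynomial time. Finally, Theorem 5.2 suggests that approximation factor $A$ should cost about $2^{\kappa/A}\log n$ examples. We have nearly matching algorithms only at the two ends of this range.
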